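\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[parfill]{parskip}
\usepackage{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{strategy}{Strategy}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\sloppy

\title{\Large{\textbf{COVER'S PROBLEM BEYOND THE REAL LINE}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diamond \cite{Dia}, generalizing Cover, showed that $n$ adversarially chosen real numbers, revealed in random order, can be ranked in advance with probability greater than $\frac{1}{n!}$. We ask which linear orders can replace the real line. For $n = 2$, only its suborders can. We prove in ZFC that a linear order can do so for \emph{some} $n$ if and only if, for some finite $k$, it contains neither $\omega_k$ nor its reverse. Under the generalized continuum hypothesis, the orders which can do so for a \emph{given} $n \geq 3$ are exactly those of cardinality at most $\aleph_{n-2}$. The continuum hypothesis is equivalent to the assertion that $n = 3$ serves for every order of cardinality $2^{\aleph_0}$.
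\end{abstract}

\section{Introduction}
\begin{quote}
Player 1 marks three slips with three different countable ordinals. The slips are shuffled, and Player 2 turns them over one at a time. Before turning the second, and again before turning the third, he announces where its ordinal will fall among those already showing. Blind guessing makes both announcements correct one time in six.

Player 2 can guarantee himself better odds than these, whichever ordinals were chosen. With only two slips, he could have guaranteed no edge at all.
\end{quote}
Cover \cite{Cov} observed that someone who sees a random one of two distinct real numbers can tell whether it is the larger with probability greater than $\frac12$. Diamond \cite{Dia} extended the paradox in two directions. First, he introduced the game with $n$ slips and beat the blind success rate $\frac{1}{n!}$. Second, returning to two slips, he varied the rules in an appendix. There he showed that beating chance amounts to finding an order-preserving map into $[0,1]$, whose existence is governed by a theorem of Herden \cite{Her} on utility functions.

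Together these suggest a question. When the slips carry elements of a linear order $L$ which has no utility function, can additional slips restore the paradox? We say that $L$ is \emph{$n$-winnable} if Player 2 has a strategy in the $n$-slip game on $L$ which beats $\frac{1}{n!}$ against every choice of Player 1.

The closest earlier work on many slips is quantitative and concerns the integers. Jakobsen \cite{Jak} studied a betting form of the last stage of the game on $\{1, \ldots, N\}$. For fixed $n$, he found the best guaranteed advantage to be of the order of the reciprocal of the $(n-2)$-fold iterated logarithm of $N$. Gravin, Sun and Tang \cite{GST} studied the same stage under the name \emph{die guessing}. Gnedin \cite{Gne} classified the good strategies for two real numbers. Infinite guessing puzzles of a different kind are treated by Hardin and Taylor \cite{HT}. We know of no work on the $n$-slip game over orders which do not embed in $\mathbb{R}$.

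We answer the question in ZFC: $L$ is $n$-winnable for some $n$ exactly when, for some finite $k$, neither $\omega_k$ nor its reverse embeds in $L$ (Theorem \ref{main}). For infinite $L$, the least such $k$ fixes the least $n$ as one of $k$, $k+1$, $k+2$. Every additional slip makes new orders winnable. For instance, the lexicographic plane and $\omega_1$ need exactly three slips, $\omega_2$ needs exactly four, and no number suffices for $\omega_\omega$.

For a fixed $n \geq 3$, the answer involves cardinal arithmetic. If $2^{\aleph_k} = \aleph_{k+1}$ for all finite $k$, then $L$ is $n$-winnable exactly when $|L| \leq \aleph_{n-2}$, so that the ordering itself is irrelevant. Conversely, this criterion, for all $n \geq 3$, implies that hypothesis (Theorem \ref{gch}). We leave open whether ZFC alone shows $\omega_{n-1}$ not to be $n$-winnable when $n \geq 4$. An appendix settles this for threshold strategies.

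Several tools are classical. We use Kuratowski's set mappings \cite{Kur}, partition trees of linear orders (see \cite{Tod}), a case analysis modelled on the stepping-up lemma (see \cite{EHMR}), and the ramification argument of Erd\H{o}s and Rado \cite{ER}. The last of these gives bounds only in terms of iterated powers of $2^{\aleph_0}$, which may itself exceed $\aleph_\omega$. The main step, Theorem \ref{omegan}, avoids such bounds by realizing an iterated ultrafilter limit at an actual choice of Player 1. Its descent through the alephs follows the pattern of Kuratowski's free set theorem, and its ultrafilters are essentially the coheirs of model theory.

\subsection{The classical case, and a third slip}

With two slips, a strategy is a function $f \colon L \to [0,1]$, giving the probability of declaring the visible element the larger. Against $a < b$ it wins with probability $\frac12 + \frac12(f(b) - f(a))$. Hence, as in \cite[Appendix A]{Dia}, $L$ is $2$-winnable if and only if it embeds in $\mathbb{R}$. This excludes $\omega_1$, and also the lexicographically ordered plane \cite{Deb}.

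The claim with which we opened has a short proof. For each $c < \omega_1$, fix a strictly increasing map $\varphi_c$ from the countable set $\{u : u < c\}$ into $[0,1]$. Player 2 makes his first announcement by tossing a coin. Then, seeing $u < c$, he declares the last ordinal to be the smallest with probability $\varphi_c(u)$, and to be the middle one otherwise. Against $a < b < c$ he wins with probability
\[ \tfrac12 \cdot \tfrac13 \big( \varphi_c(b) + (1 - \varphi_c(a)) + 0 \big) > \tfrac16. \]

\subsection{Notation and terminology}

We work in ZFC, and $n \geq 2$ throughout. Closed unbounded sets, stationary sets and Fodor's lemma are as in \cite{Jec}. The reverse of $\omega_k$ is written $\omega_k^*$.

We write $[L]^m$ for the set of $m$-element subsets of $L$, listed increasingly as $x = (x_1, \ldots, x_m)$. We write $x^i$ for $x$ with $x_i$ removed. A \emph{cut} is a downward closed subset of $L$. It \emph{separates} $u < v$ if it contains $u$ but not $v$.

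\begin{definition}
An \emph{$n$-wager} on $L$ is a tuple $F = (F_1, \ldots, F_n)$ of bounded functions $[L]^{n-1} \to \mathbb{R}$ with $F_1 + \cdots + F_n = 0$. Its \emph{gain} is the function
\[ A(x) = \sum_{i=1}^n F_i(x^i), \qquad x \in [L]^n. \]
The wager is \emph{based at} $z \in [L]^{n-2}$ if $F(y) = 0$ whenever $z \not\subset y$.
\end{definition}

Having seen $y$, Player 2 is to be paid $F_i(y)$ if the hidden element has rank $i$. These are essentially the bets of \cite{Jak}.

\begin{definition}
An \emph{$n$-threshold system} on $L$ assigns to each $z \in [L]^{n-2}$ a countable set $T(z)$ of cuts, subject to the following condition. For every $x \in [L]^n$ there is an $i < n$ such that some cut in $T(x \setminus \{x_i, x_{i+1}\})$ separates $x_i$ from $x_{i+1}$.
\end{definition}

A threshold system restricts to any suborder, by intersecting the cuts with it.

\section{Results}

Here is Diamond's game, transplanted to $L$.

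\begin{quote}
Player 1 puts $n$ distinct elements of $L$ on slips, which are then turned over in uniformly random order. Before each slip other than the first is turned, Player 2 predicts its rank within the set formed by it and the slips already showing. He wins if all $n - 1$ predictions are correct.
\end{quote}

As in \cite{Dia}, a strategy assigns to each sequence of $k < n$ visible elements a probability distribution on the $k+1$ possible ranks. It is \emph{dominant} if it wins with probability greater than $\frac{1}{n!}$ against every $x \in [L]^n$. This probability is a finite sum, so no measurability is required. The order $L$ is $n$-winnable if a dominant strategy exists. This property passes to suborders and to the reverse of $L$.

We first remove the sequential structure of the game.

\begin{proposition} \label{reduction}
$L$ is $n$-winnable if and only if some $n$-wager on $L$ has everywhere positive gain. If $L$ is $n$-winnable, then it is $(n+1)$-winnable.
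\end{proposition}
\begin{proof}
Given a wager with positive gain $A$, scale it so that $|F_i| \leq \frac1n$. Player 2 guesses uniformly until the last stage. There, seeing $y$, he names rank $i$ with probability $\frac1n + F_i(y)$. He wins against $x$ with probability $(1 + A(x))/n!$.

For the converse, note that if $B$ is the gain of an $(m-1)$-wager $G$, then $x \mapsto B(x^m)$ is the gain of an $m$-wager. Indeed, take $F_m = 0$ and $F_i(y) = G_i(y \setminus \{\max y\})$ for $i < m$. This observation will also give the second assertion.

Fix a strategy. For $y \in [L]^m$ with $1 \leq m \leq n$, let $W(y)$ be the sum, over the $m!$ orders in which $y$ can be revealed, of the probability that the first $m-1$ predictions are correct. For $m < n$, let $w_r(y)$ be the same sum with each term multiplied by the probability that the next prediction is $r$. Then $\sum_r w_r(y) = W(y)$, and $W = 1$ on singletons. For $x \in [L]^m$ with $m \geq 2$ we have $W(x) = \sum_r w_r(x^r)$, and so
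\[ W(x) - 1 = \Big( \sum_{r=1}^m w_r(x^r) - W(x^m) \Big) + \big( W(x^m) - 1 \big). \]
The first bracket is the gain of the wager $(w_1, \ldots, w_{m-1}, w_m - W)$. The second vanishes if $m = 2$, and is otherwise a gain by induction and the observation above. So $W - 1$ is a gain on $[L]^n$. The strategy wins against $x$ with probability $W(x)/n!$, so this gain is positive if the strategy is dominant.
\end{proof}

\subsection{Dominant strategies}

We assemble strategies from two kinds of wager, each based at some $z \in [L]^{n-2}$. The first is Cover's threshold rule, played between neighbouring elements of $z$.

\begin{strategy} \label{threshold}
Fix $z$ and a cut $C$. If $y = z \cup \{u\}$, where $u \notin C$ is the $i$th element of $y$, set $F_i(y) = 1$ and $F_{i+1}(y) = -1$. Set all other values to $0$.
\end{strategy}

The gain vanishes at $x$ unless $x = z \cup \{x_p, x_q\}$ for some $p < q$. In that case, hiding $x_p$ pays $1$ if $q = p+1$ and $x_q \notin C$, and pays $0$ otherwise. Hiding $x_q$ pays $-1$ if $q = p+1$ and $x_p \notin C$, and pays $0$ otherwise. So the gain is $1$ if $x \setminus z$ is an adjacent pair of $x$ separated by $C$, and is $0$ everywhere else.

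\begin{strategy} \label{point}
Fix $z$ and $t \notin z$, and let $t$ be the $p$th element of $y_0 = z \cup \{t\}$. Set $F_p(y_0) = 1 - n$, set $F_i(y_0) = 1$ for $i \neq p$, and set all other values to $0$. Add to this $n$ times the wager of Strategy \ref{threshold} for $z$ and the cut $\{u : u < t\}$.
\end{strategy}

The first part loses only when $x \supset y_0$ and the extra element of $x$ immediately precedes $t$. The second part then gains $n$. So the total gain is nonnegative everywhere, and is at least $1$ at every $x \supset y_0$.

\begin{lemma} \label{sum}
Suppose that for each $z \in [L]^{n-2}$ we are given countably many wagers based at $z$, all with nonnegative gain, and that at each $x \in [L]^n$ one of these wagers has positive gain. Then $L$ is $n$-winnable. In particular, this holds if $L$ has an $n$-threshold system.
\end{lemma}
\begin{proof}
Scale the $j$th wager based at $z$ so that it is bounded by $2^{-j}$, for $j = 1, 2, \ldots$, and add them all. Each $y \in [L]^{n-1}$ contains only $n-1$ sets $z$. So the sum converges absolutely to a wager bounded by $n-1$, whose gain is positive. For the last assertion, use Strategy \ref{threshold} for each $z$ and each $C \in T(z)$.
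\end{proof}

\begin{proposition} \label{small}
Every linear order of cardinality at most $\aleph_{n-2}$ is $n$-winnable.
\end{proposition}
\begin{proof}
We recall Kuratowski's construction \cite{Kur}. If $|L| \leq \aleph_m$, there is a map $K$ from $[L]^m$ to countable subsets of $L$ such that every $y \in [L]^{m+1}$ has an element $t \in K(y \setminus \{t\})$. For $m = 0$, put $K(\varnothing) = L$. For $m > 0$, take an auxiliary well-ordering of $L$ in which each $p$ has at most $\aleph_{m-1}$ predecessors, and by induction choose such a map $K_p$ on those predecessors. Put $K(z) = K_p(z \setminus \{p\})$, where $p$ is the last element of $z$ in the well-ordering.

Now take $m = n-2$, and apply Lemma \ref{sum} to Strategy \ref{point}, for all $z$ and all $t \in K(z) \setminus z$.
\end{proof}

To reach larger orders, we begin with threshold systems on ordinals.

\begin{lemma} \label{ordinals}
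Every ordinal $\alpha < \omega_{n-1}$ has an $n$-threshold system.
\end{lemma}
\begin{proof}
We use induction on $n$. For $n = 2$, let $T(\varnothing)$ consist of all the countably many cuts. Let $n \geq 3$. Each $\beta < \omega_{n-2}$ has an $(n-1)$-threshold system $T_\beta$. Putting $T(z) = T_\beta(z \setminus \{\beta\})$, where $\beta = \max z$, gives an $n$-threshold system on $\omega_{n-2}$. This covers all $\alpha \leq \omega_{n-2}$.

We continue by induction on $\alpha$. If $\omega_{n-2} < \alpha < \omega_{n-1}$, then $\alpha$ is a successor or has cofinality at most $\omega_{n-2}$. Either way, it is a union of consecutive intervals $J_\xi$, $\xi < \mu$, each of order type less than $\alpha$, where $\mu \leq \omega_{n-2}$. Take $n$-threshold systems $T_\xi$ on $J_\xi$ and $T'$ on $\mu$. Let $T(z)$ consist of:
\begin{itemize}[nosep]
\item the cuts at both ends of each $J_\xi$ which meets $z$;
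\item if $z \subset J_\xi$, the cuts of $T_\xi(z)$, extended downwards to cuts of $\alpha$;
\item if the elements of $z$ lie in distinct intervals, with index set $z'$, the cuts $\bigcup_{\xi \in C} J_\xi$ for $C \in T'(z')$.
\end{itemize}
If $x$ lies in one interval, the second clause supplies the required cut. If it meets $n$ intervals, the third does. Otherwise, some $x_i$ with $1 < i < n$ shares its interval with exactly one of its two neighbours. An end of that interval separates $x_i$ from the other neighbour, and the first clause supplies this cut.
\end{proof}

\begin{theorem} \label{short}
Let $n \geq 3$. If $L$ contains neither $\omega_{n-2}$ nor $\omega_{n-2}^*$, then $L$ has an $n$-threshold system, and so is $n$-winnable.
\end{theorem}
\begin{proof}
We form a partition tree. Starting from $L$, split every convex piece having more than one point into nonempty convex left and right \emph{halves}. At limit stages take nonempty intersections, and continue until only singletons remain. Call the pieces which occur \emph{nodes}.

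Any two nodes are nested or disjoint, and a node properly contained in $N$ lies in one half of $N$. The nodes containing a given point are well-ordered by reverse inclusion. For $u < v$ there is a unique node $N(u,v)$ with $u$ in its left half and $v$ in its right half. Each node which is split determines three cuts: one at each end, and one between its halves.

For $p \in L$, let $B_p = \{N(u,p) : u < p\}$, ordered by reverse inclusion. If $N(u,p) \supsetneq N(u',p)$, then the smaller node lies in the right half of the larger, so $u < u'$. It follows that the map $\pi_p \colon u \mapsto N(u,p)$ is nondecreasing, and that $B_p$ embeds in $L$. Hence $B_p$ has order type less than $\omega_{n-2}$. By Lemma \ref{ordinals} it has an $(n-1)$-threshold system $T_p$. Let $T(z)$ consist of:
\begin{enumerate}[nosep,label=(\roman*)]
\item the three cuts of $N(u,v)$, for all $u < v$ in $z$;
\item the cuts $\pi_p^{-1}(C)$ for $C \in T_p(\pi_p(z \setminus \{p\}))$, where $p = \max z$, provided that $\pi_p$ is injective on $z \setminus \{p\}$;
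\item the cuts given by the mirror image of (ii), with $p = \min z$.
\end{enumerate}

Fix $x \in [L]^n$, and put $N_i = N(x_i, x_{i+1})$. The point $x_{i+1}$ lies in the right half of $N_i$ and in the left half of $N_{i+1}$, so these two nodes are strictly nested.

Suppose that $N_1 \supsetneq \cdots \supsetneq N_{n-1}$, and put $p = x_n$. Then $\pi_p(x_i) = N_i$ for all $i < n$. Applying $T_p$ to these $n-1$ elements of $B_p$ gives an $i \leq n-2$ for which (ii) supplies the required cut. If instead the nodes increase, we use (iii). Otherwise, one of the following holds for some $i$ with $2 \leq i \leq n-2$.

\emph{$N_i$ contains both $N_{i-1}$ and $N_{i+1}$.} These then lie in its left and right halves respectively, so $N_i = N(x_{i-1}, x_{i+2})$. Its middle cut separates $x_i$ from $x_{i+1}$, and belongs to $T(x \setminus \{x_i, x_{i+1}\})$ by (i).

\emph{$N_i$ is contained in both $N_{i-1}$ and $N_{i+1}$.} These two are then nested. They are not equal, since otherwise $x_i$ would lie in the right half and $x_{i+1}$ in the left. By symmetry, assume that $N_{i+1} \subsetneq N_{i-1}$. As $N_{i+1}$ contains $x_i$, it lies in the right half of $N_{i-1}$. So the cut at its left end separates $x_{i-1}$ from $x_i$. This cut belongs to $T(x \setminus \{x_{i-1}, x_i\})$ by (i).
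\end{proof}

\subsection{Obstructions}

Let $X$ be a set of ordinals with no largest element. An ultrafilter on $X$ is \emph{cofinal} if it contains $\{b \in X : b > \beta\}$ for every $\beta \in X$. Given a bounded function $\Phi$ on $[X]^m$, a tuple $a \in [X]^j$, and cofinal ultrafilters $U_{j+1}, \ldots, U_m$, we write
\[ \Phi(a, U_{j+1}, \ldots, U_m) = \lim_{b_{j+1} \to U_{j+1}} \cdots \lim_{b_m \to U_m} \Phi(a, b_{j+1}, \ldots, b_m). \]
If Player 1 could write ultrafilters on his slips, he would cancel any advantage:

\begin{lemma} \label{average}
If an $n$-wager on $X$ has gain $A \geq 0$, then $A(U_1, \ldots, U_n) = 0$ for all cofinal ultrafilters $U_1, \ldots, U_n$ on $X$.
\end{lemma}
\begin{proof}
For a word $s$ in the alphabet $\{1, \ldots, n\}$, let $U_s$ be the corresponding sequence of ultrafilters. A limit over a variable which does not occur has no effect. So for $s$ of length $n$ we have $A(U_s) = \sum_i F_i(U_{s^i})$, where $s^i$ omits the $i$th letter. For each $i$, every word $t$ of length $n-1$ equals $s^i$ for exactly $n$ words $s$. Hence
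\[ \sum_s A(U_s) = n \sum_t \sum_{i=1}^n F_i(U_t) = 0. \]
Every term on the left is nonnegative, so every term vanishes.
\end{proof}

We must now find actual ordinals which behave like ultrafilters. Fix a finite family $\mathcal{F}$ of bounded functions $\Phi \colon [X]^m \to \mathbb{R}$, where $m \geq 1$ may depend on $\Phi$. A \emph{requirement over} $Y \subset X$ consists of an element $\beta \in Y$ and finitely many triples $(\Phi, a, I)$. Here $\Phi \in \mathcal{F}$, the tuple $a \in [Y]^{m-1}$ has entries at most $\beta$, and $I$ is an open interval with rational endpoints. A point $b$ \emph{meets} the requirement if $b > \beta$ and $\Phi(a,b) \in I$ for each of its triples.

Call a nonempty set $Y$ \emph{reflecting} if every requirement over $Y$ which is met in $X$ is met in $Y$. Such a set has no largest element. A union of a chain of reflecting sets is reflecting. By adding witnesses in $\omega$ rounds, any infinite subset of $X$ can be enlarged to a reflecting set of the same cardinality.

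\begin{lemma} \label{reflect}
Let $Y$ be reflecting, and let $U$ be an ultrafilter on $X$ which contains $\{b : b > \beta\}$ for every $\beta \in Y$. Then there is a cofinal ultrafilter $V$ on $Y$ such that $\Phi(a,V) = \lim_{b \to U} \Phi(a,b)$ for all $\Phi \in \mathcal{F}$ and $a \in [Y]^{m-1}$.
\end{lemma}
\begin{proof}
Consider the requirements over $Y$ all of whose triples satisfy $\lim_{b \to U} \Phi(a,b) \in I$. Each is met by $U$-almost every point, and hence by a point of $Y$. Any two are implied by a third. So the subsets of $Y$ which they define generate a proper filter, and we let $V$ be an ultrafilter extending it.
\end{proof}

We say that $V$ \emph{imitates} $U$. The lemma applies to any cofinal ultrafilter on $X$. It also applies to any point of $X$ lying above $Y$, regarded as a principal ultrafilter.

\begin{theorem} \label{omegan}
The ordinal $\omega_n$ is not $n$-winnable.
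\end{theorem}
\begin{proof}
Let $A \geq 0$ be the gain of an $n$-wager on $\omega_n$. We find a zero of $A$. For $j = n, n-1, \ldots, 0$ in turn, we construct a set $X \subset \omega_n$ of cofinality $\omega_j$, ordinals $x_{j+1} < \cdots < x_n$ lying above $X$, and cofinal ultrafilters $U_{j+1}, \ldots, U_n$ on $X$, such that
\begin{equation} \label{invariant}
A(a, x_{j+1}, \ldots, x_n) = A(a, U_{j+1}, \ldots, U_n) \qquad \text{for all } a \in [X]^j.
\end{equation}
For $j = n$, take $X = \omega_n$. For $j = 0$, equation \eqref{invariant} and Lemma \ref{average} give $A(x_1, \ldots, x_n) = 0$, as required.

Suppose the construction is done for some $j \geq 1$. For $j \leq i \leq n$, define $A_i$ on $[X]^i$ by
\[ A_i(a) = A(a, U_{i+1}, \ldots, U_n), \]
and let $\mathcal{F} = \{A_j, \ldots, A_n\}$. Every subset of $X$ of cardinality at most $\aleph_{j-1}$ is bounded in $X$. We can therefore build an increasing chain of $\omega_{j-1}$ reflecting sets, each of cardinality at most $\aleph_{j-1}$, and each containing a point above all the earlier sets. Its union $Y$ is reflecting, has cofinality $\omega_{j-1}$, and is bounded in $X$.

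Choose $x_j \in X$ above $Y$. By Lemma \ref{reflect}, choose cofinal ultrafilters $V_j, \ldots, V_n$ on $Y$ such that $V_j$ imitates $x_j$, and $V_i$ imitates $U_i$ for $i > j$. For $i > j$ and $a \in [Y]^{i-1}$, we have
\[ A_i(a, V_i) = A_i(a, U_i) = A_{i-1}(a). \]
By downward induction on $i$, it follows that $A(a, V_{i+1}, \ldots, V_n) = A_i(a)$ for all $a \in [Y]^i$ and $j \leq i \leq n$. Hence, for $a \in [Y]^{j-1}$,
\[ A(a, V_j, \ldots, V_n) = A_j(a, V_j) = A_j(a, x_j) = A(a, x_j, \ldots, x_n), \]
the last step being \eqref{invariant}. This is \eqref{invariant} for $j-1$, with $Y$ and the $V_i$ in place of $X$ and the $U_i$.
\end{proof}

For three slips we can save a cardinal, which by Proposition \ref{small} is best possible.

\begin{proposition} \label{three}
The ordinal $\omega_2$ is not $3$-winnable.
\end{proposition}
\begin{proof}
Suppose that a $3$-wager on $\omega_2$ has positive gain. Writing $g = F_1$ and $h = F_3$, we have
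\[ A(a,b,c) = g(b,c) - g(a,c) + h(a,b) - h(a,c) > 0 \qquad \text{for } a < b < c. \]
Take $X = \omega_2$ and $\mathcal{F} = \{h\}$. The ordinals below $\omega_2$ which are reflecting, as sets, form a closed unbounded set $D$. We claim that
\begin{equation} \label{monotone}
g(a,c) \leq g(b,c) \qquad \text{whenever } a < b < c \text{ and } b \in D.
\end{equation}
Let $P$ and $Q$ be cofinal ultrafilters on $Y = \{t : t < b\}$ which imitate $b$ and $c$ respectively, and put $\ell = \lim_{t \to Q} g(t,c)$. Since $h(a,Q) = h(a,c)$, letting $t \to Q$ in $A(a,t,c) > 0$ gives $g(a,c) \leq \ell$. Since $h(t,b) = h(t,P)$ and $h(t,c) = h(t,Q)$ for $t \in Y$, letting $t \to Q$ in $A(t,b,c) > 0$ gives
\[ g(b,c) - \ell + h(Q,P) - h(Q,Q) \geq 0. \]
By Lemma \ref{average}, $h(Q,Q) - h(Q,P) = A(Q,Q,P) = 0$. So $\ell \leq g(b,c)$, which proves \eqref{monotone}.

The limit points of $D$ of cofinality $\omega_1$ form a stationary set $S \subset D$. For $c \in S$, the real function $g(\cdot,c)$ is nondecreasing on $D \cap c$, a set of uncountable cofinality. It is therefore constant on $D \cap c$ from some $\gamma(c) \in D \cap c$ onwards. By Fodor's lemma, $\gamma$ takes a single value $a$ on a stationary set $S' \subset S$. For $b < c$ in $S'$ we have $g(b,c) = g(a,c)$, and so $h(a,b) > h(a,c)$. This gives an uncountable strictly decreasing sequence of reals, which is impossible.
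\end{proof}

The last obstruction concerns cardinality alone.

\begin{proposition} \label{down}
Let $n \geq 3$, and let $\kappa$ be an infinite cardinal. If some $n$-winnable order $L$ has $|L| > 2^\kappa$, then the ordinal $\kappa^+$ is $(n-1)$-winnable.
\end{proposition}
\begin{proof}
Let $F$ be an $n$-wager on $L$ with positive gain $A$. For $E \subset L$ and $v \in L \setminus E$, the \emph{type} of $v$ over $E$ records which elements of $E$ lie below $v$, together with the vectors $F(z \cup \{v\})$ for $z \in [E]^{n-2}$. If $|E| \leq \kappa$, there are at most $2^\kappa$ types over $E$. Since $(2^\kappa)^\kappa = 2^\kappa$, adding witnesses in $\kappa^+$ rounds gives a set $M \subset L$ with $|M| \leq 2^\kappa$ and the following property: for every $E \subset M$ with $|E| \leq \kappa$, each type over $E$ which occurs in $L \setminus E$ occurs in $M \setminus E$.

Fix $p \in L \setminus M$. Recursively choose distinct points $s_\eta \in M$, $\eta < \kappa^+$, such that $s_\eta$ has the same type as $p$ over $\{s_\xi : \xi < \eta\}$. Reversing $L$ and the indices of $F$ if necessary, we may assume that $\kappa^+$ of these points lie below $p$. They increase with $\eta$, and so form a set $S$ of order type $\kappa^+$.

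For $x \in [S]^{n-1}$, equality of types gives $F_n(x) = F_n(x^{n-1} \cup \{p\})$. For $z \in [S]^{n-2}$, put
\[ G_i(z) = F_i(z \cup \{p\}) \quad (i < n-1), \qquad G_{n-1}(z) = (F_{n-1} + F_n)(z \cup \{p\}). \]
Then $G$ is an $(n-1)$-wager on $S$, and its gain at $x$ is $A(x \cup \{p\}) > 0$.
\end{proof}

\subsection{The main theorems}

\begin{theorem} \label{main}
A linear order $L$ is $n$-winnable for some $n$ if and only if, for some finite $k$, it contains neither $\omega_k$ nor $\omega_k^*$. If $L$ is infinite and $k$ is the least such integer, then the least such $n$ satisfies $k \leq n \leq k+2$.
\end{theorem}
\begin{proof}
If $L$ is $n$-winnable, then by Theorem \ref{omegan} it contains neither $\omega_n$ nor $\omega_n^*$. If it contains neither $\omega_k$ nor $\omega_k^*$, where $k \geq 1$, then by Theorem \ref{short} it is $(k+2)$-winnable. Finally, an infinite order contains $\omega$ or $\omega^*$, so its least $k$ is at least $1$.
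\end{proof}

\begin{remark}
Each additional slip makes new orders winnable. Let $\theta \leq \omega_n$ be the least ordinal which is not $n$-winnable. For each $p < \theta$, choose an $n$-wager $F^p$ on $p$ with positive gain, bounded by $1$. For $y \in [\theta]^n$ with maximum $p$, put $F_i(y) = F^p_i(y \setminus \{p\})$ for $i \leq n$, and $F_{n+1}(y) = 0$. This wager has positive gain, so $\theta$ is $(n+1)$-winnable.
\end{remark}

\begin{theorem} \label{gch}
The following hold.
\begin{enumerate}[nosep,label=(\alph*)]
\item The largest cardinality of a $3$-winnable order is $2^{\aleph_0}$, and that of a $4$-winnable order is $2^{\aleph_1}$.
\item The continuum hypothesis holds if and only if every linear order of cardinality $2^{\aleph_0}$ is $3$-winnable.
\item We have $2^{\aleph_k} = \aleph_{k+1}$ for all finite $k$ if and only if, for every $n \geq 3$, the $n$-winnable orders are exactly those of cardinality at most $\aleph_{n-2}$.
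\end{enumerate}
\end{theorem}
\begin{proof}
The lexicographic order on $\{0,1\}^{\omega_k}$ contains neither $\omega_{k+1}$ nor $\omega_{k+1}^*$ \cite[Lemma 9.5]{Jec}. By Theorem \ref{short}, it is a $(k+3)$-winnable order of cardinality $2^{\aleph_k}$. This gives the examples for (a), and the ``if'' direction of (c).

The upper bounds in (a) follow from Proposition \ref{down}, because $\omega_1$ is not $2$-winnable and $\omega_2$ is not $3$-winnable.

For (b), the continuum hypothesis suffices by Proposition \ref{small}. If it fails, the initial ordinal of cardinality $2^{\aleph_0}$ contains $\omega_2$, and Proposition \ref{three} applies.

Finally, assume that $2^{\aleph_k} = \aleph_{k+1}$ for all finite $k$. By Proposition \ref{small}, it remains to show that no order of cardinality greater than $\aleph_{n-2} = 2^{\aleph_{n-3}}$ is $n$-winnable, for $n \geq 3$. If one were, Proposition \ref{down} would make $\omega_{n-2}$ an $(n-1)$-winnable order. This is false for $n = 3$, and is false for larger $n$ by induction.
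\end{proof}

\appendix
\section{The ordinal $\omega_{n-1}$: further directions}

In ZFC, every ordinal below $\omega_{n-1}$ is $n$-winnable, and $\omega_n$ is not. We have shown that $\omega_{n-1}$ itself is not $n$-winnable when $n \leq 3$, and for all $n$ under the generalized continuum hypothesis. We do not know whether ZFC proves this for $n \geq 4$. It does if Player 2 is confined to thresholds, as in Cover's original solution.

\begin{proposition}
An ordinal has an $n$-threshold system if and only if it is less than $\omega_{n-1}$.
\end{proposition}
\begin{proof}
By Lemma \ref{ordinals}, it suffices to show that $\omega_{n-1}$ has none. We identify the proper cuts of $\omega_{n-1}$ with ordinals, and use induction on $n$. For $n = 2$, countably many proper cuts of $\omega_1$ are bounded, and none separates two points above the bound.

Let $n \geq 3$, and let $T$ assign countable sets of cuts to the elements of $[\omega_{n-1}]^{n-2}$. By regularity, choose increasing ordinals $s_\xi < \omega_{n-1}$, for $\xi \leq \omega_{n-2}$, such that $s_\xi$ exceeds every proper cut in $T(z)$ whenever $z \subset \{s_\eta : \eta < \xi\}$. Let $x_n$ be the last of these ordinals, and let $S$ be the set of the others.

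By induction, the map $z \mapsto \{C \cap S : C \in T(z \cup \{x_n\})\}$ is not an $(n-1)$-threshold system on $S$. Let $x_1 < \cdots < x_{n-1}$ witness this. Then $x = (x_1, \ldots, x_n)$ violates the threshold condition for each $i \leq n-2$. It also does so for $i = n-1$, since every proper cut in $T(\{x_1, \ldots, x_{n-2}\})$ lies below $x_{n-1}$.
\end{proof}

The unrestricted question has real combinatorial content. The proof of Proposition \ref{small} needs only a countable-valued map $K$ on $[L]^{n-2}$ with no \emph{free} $n$-set, a set $x$ being free if $K(z) \cap x \subset z$ for all $z \in [x]^{n-2}$. So a ZFC proof that $\omega_{n-1}$ is not $n$-winnable would show that every such map on $\omega_{n-1}$ has a free $n$-set. That statement is a case of a theorem of Gillibert \cite[Corollary 5.5]{GW}, which solved a problem posed in \cite{EHMR}.

\end{document}
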